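\documentclass[twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Sufficiency on Semialgebraic State Spaces and the
Classification of Spectral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a finite dimensional state space with three perfectly
distinguishable states that can be described by polynomial
inequalities. We prove that it has a non-zero regret function
satisfying sufficiency if and only if it is a direct sum of state
spaces of Jordan algebras and centrally symmetric strictly convex
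sets. The regret is then proportional to information divergence. No
spectrality, symmetry, smoothness or data processing inequality is
assumed, and the payoff on pure states is arbitrary. The polynomial
description can be dropped if the payoff is constant on pure states
and either the state space is weakly spectral or the regret is
infinite off the support. We also prove, with no further assumption,
that these direct sums are exactly the finite dimensional spectral
sets of Harremo\"es. An example shows that locality cannot take the
place of sufficiency.
\end{abstract}

\section{Introduction}

Quantum theory uses a very special convex set as its state space, and
one would like to know why. Harremo\"es has proposed an explanation
based on optimization \cite{H16,H17}. An optimization problem defines
a regret function, and the regret should not change when states are
processed in a way that can be undone. This condition is called
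sufficiency, and it implies a weaker condition called locality. The
main theorem of \cite{H17} asserts that a weakly spectral state space
of rank at least three with a local regret function is spectral, and
that the regret is generated by the entropy. The classification of
spectral sets is left there as an open problem.

Locality turns out to be too weak for this conclusion
(Example~\ref{ex:pillow}), but sufficiency gives much more. For
semialgebraic state spaces with three perfectly distinguishable
states we remove the assumption of weak spectrality, replace the
conclusion ``spectral'' by an explicit list, and prove the converse
(Theorem~\ref{thm:main}). Semialgebraic sets include polytopes, sets
of separable states, and all projections of feasible sets of
semidefinite programs. The proof rests on the fact that the logarithm
is not an algebraic function. For other state spaces we reach the
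same conclusion under additional assumptions. The spectral sets are
classified without any such assumption (Theorem~\ref{thm:class}).

On a simplex, sufficiency was treated in \cite{Jiao}. In \cite{H18}
it was shown that centrally symmetric strictly convex sets carry
regret functions satisfying sufficiency, and the lack of
representation theorems in higher rank is noted in \cite{H20}.
Takakura determined which regular polygons have an entropy of mixing
\cite{Tak}. Barnum and Hilgert obtained Jordan algebras from weak
spectrality and transitivity on frames \cite{BH}. Arai, Ono and
Umekawa obtained them from a measurement entropy that attains its
capacity bound and has a third order Taylor expansion at the
maximum \cite{AOU}. We use neither symmetry nor differentiability.

\section{Structure of the state space}

\subsection{Tests and frames}

A \emph{state space} $S$ is a finite dimensional compact convex set,
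and its extreme points are the \emph{pure} states. We regard $S$ as
the base $\{\tr=1\}$ of a cone $C$ that spans and orders a vector
space $V$, and we identify faces of $S$ with faces of $C$. The case
where $S$ is a point is trivial and is left aside in the proofs.

A \emph{test} is a linear functional with values in $[0,1]$ on $S$.
States $\sigma_1,\dots,\sigma_n$ are \emph{perfectly distinguishable}
if there are tests with $\phi_i(\sigma_j)=\delta_{ij}$ and
$\sum\phi_i=\tr$. If they are also pure they form a \emph{frame}.
The state space is \emph{weakly spectral} if every state is a mixture
of the members of a frame.

For $a,b\in C$ we write $a\perp b$ if some test has $\phi(a)=\tr a$
and $\phi(b)=0$. This relation is symmetric and closed, and it passes
to elements of the faces generated by $a$ and $b$. Put
\begin{equation}\label{eq:ell}
\ell(x)=\min\{\phi(x):\phi\text{ is a test},\
{\textstyle\max_S}\,\phi=1\}.
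\end{equation}
For $x\in C$ this is the largest $t$ such that $x\ge t\rho$ for all
states $\rho$. The function $\ell$ is concave, continuous and
positively homogeneous, and it is positive exactly on $\inte C$. Let
$U=\{\ell\ge1\}$, and let $M$ be the compact convex set where the
trace attains its minimum on $U$.

\subsection{Orthogonal decompositions}

\begin{lem}\label{lem:basic}
1) Every $v\in V$ equals $a-b$ for some $a\perp b$. A representation
$v=a-b$ with $a,b\in C$ has $a\perp b$ if and only if $\tr a$ is the
maximum of $\phi(v)$ over all tests.

2) If $x\in\inte C$, the test $\phi$ attains the minimum in
\eqref{eq:ell}, and $\rho$ is a state with $\phi(\rho)=1$, then
$\rho\perp x-\ell(x)\rho$.

3) For every non-zero $a\in\partial C$ there is a state $z\perp a$
with $a+z\in\inte C$.
\end{lem}
\begin{IEEEproof}
By conic duality $\min\{\tr a:a\ge0,\ a\ge v\}=\max_\phi\phi(v)$.
The equation $\tr a=\phi(a)-\phi(b)$ means that $\phi(a)=\tr a$ and
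$\phi(b)=0$. This gives 1), and 2) is immediate.

For 3) fix $x\in\inte C$ and let $Y$ be the compact convex set of
positive functionals with $y(a)=0$ and $y(x)=1$. Take a saddle point
$(y_0,z)$ of $\min_{y\in Y}\max_{\rho\in S}y(\rho)$. Then $z\perp a$,
and $y(z)\ge y_0(z)>0$ for all $y\in Y$. So no non-zero positive
functional vanishes at $a+z$.
\end{IEEEproof}

As in \cite{H17}, two states are \emph{orthogonal} if they are
perfectly distinguishable within the smallest face containing both.
A \emph{family} will mean a finite set of pairwise orthogonal pure
states. An \emph{orthogonal decomposition} is a combination of the
members of a family with positive coefficients, and these
coefficients are its \emph{spectrum}. Repeated use of
Lemma~\ref{lem:basic}.2 inside faces shows that every element of $C$
has an orthogonal decomposition \cite{H16,H18}. If $a\perp b$, then
orthogonal decompositions of $a$ and $b$ add up to one of $a+b$.

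\section{Spectral sets}

\subsection{Spectrality conditions}

\begin{defn}[\cite{H17}]
The state space is \emph{spectral} if for each state all orthogonal
decompositions have the same spectrum $(\lambda_i)$. The
\emph{entropy} of the state is then $H=-\sum\lambda_i\ln\lambda_i$.
\end{defn}

Let $\eta(t)=-t\ln t-(1-t)\ln(1-t)$. On a spectral set the function
$F=-H$ satisfies the \emph{mixing identity}
\begin{equation}\label{eq:mix}
F((1-t)a+tb)=(1-t)F(a)+tF(b)-\eta(t)
\end{equation}
for all orthogonal states $a$ and $b$.

\begin{prop}\label{prop:concave}
The entropy of a spectral set is continuous and concave.
\end{prop}
\begin{IEEEproof}
Call a family \emph{full} if its sum lies in $\inte C$. Every family
extends to a full one by Lemma~\ref{lem:basic}.3. We first prove that
all full families have the same sum. Faces of spectral sets are
spectral, so by induction we may assume this for proper faces.

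For a full family and positive $\lambda_i$ the number
$\ell(\sum\lambda_i\sigma_i)$ is one of the $\lambda_i$, by
Lemma~\ref{lem:basic}.2 and spectrality. By continuity it is a fixed
coordinate on each region where the $\lambda_i$ are strictly ordered.
A concave function that agrees with a linear function on an open set
is dominated by it. Hence
\[
\ell\Big(\sum\lambda_i\sigma_i\Big)=\min_{i\in I}\lambda_i
\qquad(\lambda_i\ge0)
\]
for some index set $I$. We call $\{\sigma_i:i\in I\}$ the
\emph{core} of the family. Its sum lies in $U$, and every element of
$U$ dominates the sum of a core. So $M$ consists of the sums of the
cores of the smallest size $k$.

Take $e$ in the relative interior of $M$, a test $\phi$ and a pure
state $\rho$ with $\phi(e)=\phi(\rho)=1$. Since $\phi\ge1$ on $M$, we
have $\phi=1$ on $M$. Thus every element of $M-\rho$ is $\perp\rho$,
and so has spectrum $(1,\dots,1)$. The relative interior points of
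$M-\rho$ generate the same proper face and are sums of full families
of that face. They therefore coincide, and $M=\{e\}$.

Let $v\in V$ and $x=e+\epsilon v$, where $0<\epsilon<1$ is so small
that $\ell(x)>\tr x/(k+1)>0$. The core of an orthogonal decomposition
of $x$ then has $k$ members, so
\begin{equation}\label{eq:extra}
v=\sum_{i=1}^kv_i\sigma_i+w,\qquad\sum_{i=1}^k\sigma_i=e,
\end{equation}
where $w\in C$ comes from the members outside the core. If
$e+v\in U$, then $x\in U$ and all $v_i\ge0$. Thus $U\subseteq e+C$.

Let $\tau$ be pure and choose a state $z\perp\tau$ with $\tau+z$
interior. Then $\tau$ and the family of $z$ form a full family. Its
core contains $\tau$, because $z$ is not interior. The sum $e'$ of
this core satisfies $0\le e-\tau\le e'-\tau$, so $e-\tau\perp\tau$.
It follows that $e+\tau$ has an orthogonal decomposition with $k$
terms. If $\tau$ occurred in $w$ there would also be one with $k+1$
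terms. Hence $w=0$ in \eqref{eq:extra}, and every spectrum has at
most $k$ terms. A full family therefore equals its core and has
sum $e$.

Now let $x$ be a state with spectrum $(\lambda_i)$, padded with zeros
to length $k$, and write $x-te=a-b$ with $a\perp b$. Extend the
families of $a$ and $b$ to a full family. Then $x$ lies in the span
of this family, and spectrality of $x+Ne$ for large $N$ shows that
its coefficients are the $\lambda_i$. Hence
\[
\sum(\lambda_i-t)_+=\tr a=\max_\phi\phi(x-te),
\]
which is convex and continuous in $x$. The result follows because
$\lambda\ln\lambda$ is a uniform limit on $[0,1]$ of convex piecewise
linear functions.
\end{IEEEproof}

\subsection{Jordan algebras and balanced sets}

A \emph{Jordan state space} is the set of positive elements of trace
one in a formally real Jordan algebra. We call a state space
\emph{balanced} if it is centrally symmetric and strictly convex. In
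a \emph{direct sum} of state spaces the cones are added directly and
the traces are summed.

\begin{thm}\label{thm:class}
A state space is spectral if and only if it is a direct sum of Jordan
state spaces and balanced sets.
\end{thm}

The proof is completed in Section~\ref{sec:local}. It goes through
the following notion, which also appears in \cite{AOU}, where it is
shown to imply uniqueness of the coefficients in frames.

\begin{defn}
An element $e$ is a \emph{unit} if every $v\in V$ lies in the span of
a frame with sum $e$. Such a frame is called a \emph{basis}.
\end{defn}

\begin{prop}\label{prop:unit}
A state space has a unit if and only if it is a direct sum of Jordan
state spaces and balanced sets. In that case it is spectral.
\end{prop}

The last part of the proof uses compressions and symmetric transition
probabilities in the manner of Alfsen and Shultz \cite{AS}. Here both
are derived.

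\begin{IEEEproof}
A direct sum of this kind has a unit by the spectral theorem in
Jordan algebras. Conversely, let $e$ be a unit and $k=\tr e$.

\emph{Eigenvalues.} Write $v=\sum\lambda_i\sigma_i$ in a basis with
tests $\phi_i$, where $\lambda_1\ge\dots\ge\lambda_k$. Then
$\lambda_i=\phi_i(v)$, so $v\ge0$ if and only if $\lambda_k\ge0$.
Moreover
\[
\lambda_1+\dots+\lambda_j
=\max\{\psi(v):\psi\text{ is a test},\ \psi(e)=j\}.
\]
So this sum is a well defined convex function of $v$, with
subgradient $\phi_1+\dots+\phi_j$. Consequently the Lipschitz
function $t\mapsto\lambda_j(v+tw)$ satisfies
\begin{equation}\label{eq:deriv}
\tfrac{d}{dt}\lambda_j(v+tw)=\phi_j(w)
\end{equation}
for almost all $t$, where $\phi_j$ belongs to a basis for $v+tw$. In
particular each $\lambda_j$ is increasing. The number of non-zero
eigenvalues is therefore constant on the relative interior of a face,
and we call it the \emph{rank}.

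A test with $\phi(e)=1$ can take the value $1$ only on pure states,
and hence on at most one state. This gives the following fact.

($*$) \emph{If $\tau$ is pure and $\tau\perp b$, then $\tau$ belongs
to a basis whose other members span a space containing $b$.}

Indeed, $\tau-b\le\tau$ has at most one positive eigenvalue, which
equals $1$ by Lemma~\ref{lem:basic}.1. So $\phi_1(\tau)=1$ and
$\sigma_1=\tau$.

\emph{Faces.} Every face $P$ is generated by a partial sum $p$ of a
basis, and $p\perp e-p$. By ($*$) every pure $\tau\perp e-p$
satisfies $\tau\le p$. So $P$ is the set of elements $\perp e-p$.
Likewise the elements $\perp p$ form the face $P^\perp$ generated by
$e-p$.

The element $p$ depends only on $P$. To see this take a pure
$\tau\in P$. By ($*$) the element $p-\tau$ is again a partial sum of
a basis. It generates $R^\perp$, where $R$ is generated by $\tau$ and
$P^\perp$, so we may use induction on the rank. We write $p=e_P$.

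For $v\in\spn P$ and small $\epsilon$, a basis for $e_P+\epsilon v$
expresses $v$ by members with sum $e_P$. It follows that $e_P$ is a
unit of $P$, that proper subfaces have smaller rank, and that
$\spn P\cap\spn P^\perp=\{0\}$.

If orthogonal pure states $\sigma,\tau$ generate $P$, then ($*$)
applied in $P$ gives $\sigma+\tau\le e_P\le e$. So a test with
$\phi(\sigma)=\phi(e)=1$ vanishes at $\tau$. Thus each member of a
family is $\perp$ the sum of the others. By ($*$) and induction, the
spectrum of an orthogonal decomposition consists of the non-zero
eigenvalues. Hence $S$ is spectral.

\emph{Lines.} Adding a pure state $\tau$ to an element $x\in C$ of
rank $m$ raises the rank by at most one. Otherwise we pass to a face
and assume that $x+\tau$ is interior and $k\ge m+2$. For $t>0$,
\[
0=\lambda_{m+1}(-t\tau)\le\lambda_{m+1}(x-t\tau)
\le\lambda_{m+1}(x)=0.
\]
By \eqref{eq:deriv} some non-zero test vanishes at $\tau$ and at
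$x-t\tau$, and hence at $x+\tau$. This is impossible.

Call faces of rank two \emph{lines} and faces of rank three
\emph{planes}. Lines are balanced. Two pure states lie on a unique
line, and a line and a pure state outside it lie in a plane. Taking
complements within a plane shows that any two of its lines meet.

Write $\sigma\sim\tau$ if $\sigma=\tau$ or if their line has a third
pure state. This is transitive: if $\sigma\sim\tau\sim\rho$ are not
collinear, the line joining third points of $\sigma\tau$ and
$\tau\rho$ meets $\sigma\rho$ in a third point. Inequivalent pure
states are $\perp$, since their line is a segment. So a class is the
set of pure states of the face $P=\bigcap\tau^\perp$, where $\tau$
runs through the other pure states, and these lie in $P^\perp$. Then
$S$ is the direct sum of $P$ and $P^\perp$. It remains to treat the
case of a single class with $k\ge3$.

\emph{Compressions.} Suppose $\lambda_1$ is differentiable at $v$,
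and let $\sigma$ be the first member of a basis for $v$. There is
then only one test $\phi$ with $\phi(\sigma)=\phi(e)=1$. So
$\lambda_1$ is differentiable at $\sigma$, and all lines through
$\sigma$ are smooth at $\sigma$. For pure $\tau\ne\sigma$ let $\tau'$
be the antipode of $\sigma$ on the line $\sigma\tau$, and put
\begin{equation}\label{eq:comp}
Q_\sigma\sigma=0,\qquad Q_\sigma\tau=(1-\phi(\tau))\tau'.
\end{equation}
A positive functional $y$ with $y(\sigma)=0$ is proportional to
$\tr-\phi$ on each line through $\sigma$, so
$y(Q_\sigma\tau)=y(\tau)$. By ($*$) such functionals separate the
points of $\spn\sigma^\perp$. Hence $Q_\sigma$ extends to a linear
map on $V$.

The pure states form the closed set $S\cap\{\lambda_1=1\}$, and the
states $\sigma$ just considered are dense in it. The state $\tau'$ is
the pure state characterized by $\tau\le\sigma+\tau'\le e$. Taking
limits, we obtain for every pure $\sigma$ a linear map of the form
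\eqref{eq:comp}, with some test satisfying $\phi(\sigma)=\phi(e)=1$.

\emph{Lines are ellipsoids.} Within a plane, $Q_\sigma$ maps the cone
over a line not through $\sigma$ onto the cone over the line
complementary to $\sigma$, and it induces the perspectivity with
center $\sigma$. It is injective on the span of the line, because
every vector there is a combination of two pure states and these are
sent to different rays. So all perspectivities come from linear
isomorphisms of cones. In a projective plane the projectivities of a
line are triply transitive. Hence the automorphisms of the cone over
a line $L$ are triply transitive on its extreme rays. In particular
$L$ is smooth.

Let $\alpha,\beta$ be antipodal in $L$, with tests
$\phi_\alpha,\phi_\beta$. An automorphism with $\alpha\mapsto s\alpha$
and $\beta\mapsto t\beta$ multiplies $\phi_\alpha/\phi_\beta$ by
$s/t$. This quotient takes all positive values on the other pure
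states, so all positive $s,t$ occur. Any antipodal pair can therefore
be mapped exactly to $(\alpha,\beta)$, by an automorphism that then
fixes $e_L$. The stabilizer of $e_L$ is compact and preserves an
inner product. All pure states of $L$ have the same length in this
inner product, so $L$ is an ellipsoid.

\emph{Conclusion.} The test $\phi_\sigma$ with
$\phi_\sigma(\sigma)=\phi_\sigma(e)=1$ is now unique, and
$\phi_\sigma(\tau)=\phi_\tau(\sigma)$. This expression extends to a
symmetric bilinear form in which all bases are orthonormal, so $C$ is
self-dual. For $t>0$ the linear map
\[
v\mapsto t^2\phi_\sigma(v)\sigma
+t\big(v-\phi_\sigma(v)\sigma-Q_\sigma v\big)+Q_\sigma v
\]
acts as a scaled Lorentz boost on the cone over each line through
$\sigma$, so it is an automorphism of $C$. Composing such maps along
a basis sends $e$ to any given interior point. By the
Koecher--Vinberg theorem, a homogeneous self-dual cone is the
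positive cone of a formally real Jordan algebra \cite{FK}. An
automorphism of the cone carries $\tr$ to the Jordan trace.
\end{IEEEproof}

A sum of $j$ pure states has rank at most $j$, so on these sets the
spectrum majorizes the coefficients of every pure decomposition. Thus
$H$ agrees with the entropy defined by an infimum in \cite{H17}.

\section{Optimization}

The optimal payoff of a decision problem is a supremum of affine
functions of the state. Accordingly $F:S\to\mathbb R$ denotes a lower
semicontinuous convex function. As in \cite{H18}, its \emph{regret
function} is defined through the one-sided directional derivative,
\[
D_F(\rho,\sigma)=F(\rho)-F(\sigma)-F'(\sigma;\rho-\sigma)
\in[0,\infty].
\]
On a spectral set $D_{-H}$ is called \emph{information divergence}.

\begin{defn}
The regret satisfies \emph{sufficiency} if
$D_F(\Phi\rho,\Phi\sigma)=D_F(\rho,\sigma)$ whenever
$\Phi,\Psi:S\to S$ are affine and $\Psi\Phi$ fixes $\rho$ and
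$\sigma$. It is \emph{local} if for states $a\perp b$ and $0<t<1$ the
value $D_F(a,(1-t)a+tb)$ does not depend on $b$, and \emph{uniformly
local} if this value depends only on $t$. It is \emph{infinite off
the support} if $D_F(\rho,\sigma)=\infty$ whenever $\rho$ is outside
the face generated by $\sigma$.
\end{defn}

The first two parts of the next lemma follow the classical pattern of
\cite{Jiao,H17}.

\begin{lem}\label{lem:mix}
1) Sufficiency implies uniform locality.

2) If $D_F$ is local, then for states $a\perp b$ the identity
\eqref{eq:mix} holds with $\eta$ replaced by a function $h_a$ that
does not depend on $b$. If $a$ is one of three perfectly
distinguishable states, then $h_a=c\eta$ with $c\ge0$.

3) If $D_F$ is uniformly local, then $h_a$ does not depend on $a$,
and it vanishes identically only if $F$ is affine.
\end{lem}
\begin{IEEEproof}
1) Let $a\perp b$ with test $\phi$, and let $a'\perp b'$. The map
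$\pi\mapsto\phi(\pi)a'+(1-\phi(\pi))b'$ sends $[a,b]$ to $[a',b']$,
and a map of the same form undoes it.

2) Put $h(t)=(1-t)F(a)+tF(b)-F((1-t)a+tb)$. This function is concave
and continuous, and it vanishes at $0$ and $1$. The regret in the
definition of locality equals $h(t)-th'_-(t)$. It determines the
derivative of $h(t)/t$ almost everywhere, and hence $h$. We have
$h_a(t)=h_b(1-t)$, so three perfectly distinguishable states share
one symmetric function $h$. Computing $F$ on their convex hull in two
ways gives
\[
h(s)+(1-s)h\big(\tfrac t{1-s}\big)
=h(t)+(1-t)h\big(\tfrac s{1-t}\big).
\]
The continuous solutions that vanish at $0$ and $1$ are the multiples
of $\eta$ \cite{AD}.

3) The first claim is clear from 2). Suppose $h=0$. After subtracting
an affine function we may assume that $F\ge0$ and that the compact
convex set $Z=\{F=0\}$ meets $\inte C$. Suppose $Z\ne S$. The largest
$t$ with $tS\subseteq Z-C$ then lies in $(0,1)$, and for some state
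$\tau$ the point $t\tau=x-q$, with $x\in Z$ and $q\in C$, is on the
boundary of $Z-C$. A supporting functional $y$ at this point is
positive, is maximal on $S$ at $\tau$, and satisfies $y(q)=0$ and
$\max_Zy=ty(\tau)$. So $\tau\perp q$ and $\tau\notin Z$. But $F$ is
affine on the segment from $\tau$ to $q/\tr q$ and vanishes at its
inner point $x$. This forces $F(\tau)=0$, a contradiction.
\end{IEEEproof}

\section{Sufficiency conditions}

\begin{thm}\label{thm:main}
Let $S$ contain three perfectly distinguishable states and let $F$ be
non-affine. Assume that one of the following holds.
\begin{itemize}
\item[(a)] $S$ is semialgebraic.
\item[(b)] $F$ is constant on the pure states and $S$ is weakly
spectral.
\item[(c)] $F$ is constant on the pure states and $D_F$ is infinite
off the support.
\end{itemize}
Then these conditions are equivalent.

1. The regret $D_F$ satisfies sufficiency.

2. The regret $D_F$ is uniformly local.

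3. The state space is a direct sum of Jordan state spaces and
balanced sets, and $F$ is $-cH$ plus an affine function for some
$c>0$.

The implications $3\Rightarrow1\Rightarrow2$ need none of (a)--(c).
\end{thm}

\subsection{Information divergence}

\begin{prop}\label{prop:suff}
On a direct sum of Jordan state spaces and balanced sets, information
divergence satisfies sufficiency.
\end{prop}

This includes the Albert algebra, which is not covered in
\cite{H17,H20}. The use of positive parts and of Frenkel's formula
for sufficiency on matrix algebras can be found in \cite{LW}.

\begin{IEEEproof}
Here the representation $v=v_+-v_-$ with $v_+\perp v_-$ is unique and
is computed in each summand separately. Put $|v|=v_++v_-$. Let $D$ be
the regret function on $C$ of $\sum\lambda_i\ln\lambda_i$. In a
Jordan algebra
\begin{equation}\label{eq:frenkel}
D(a,b)=\int_1^\infty\Big(\frac{\tr(a-tb)_+}t
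+\frac{\tr(b-ta)_+}{t^2}\Big)dt.
\end{equation}
For positive complex matrices this is Frenkel's formula \cite{Fr}
after a change of variable. In general $a$, $b$ and the identity
generate a special subalgebra, by the Shirshov--Cohn theorem
\cite{McC}. Each of its simple summands embeds in the Hermitian
matrices with proportional trace, which gives \eqref{eq:frenkel}.

Extend $\Phi$ and $\Psi$ linearly and let $W$ be the fixed space of
$\Psi\Phi$. Neither map increases $\tr v_+$, so both $\Phi$ and
$\Psi\Phi$ preserve it on $W$. By Lemma~\ref{lem:basic}.1, $W$ is
closed under $v\mapsto v_+$ and $\Phi(v_+)=(\Phi v)_+$ on $W$. We
show that these two properties make the trace preserving map $\Phi$
preserve $D$ on $W\cap C$.

Suppose $W\cap C$ is a direct sum of two cones. Since $v_+$ has the
least trace among positive elements above $v$, the span of each
summand is closed under positive parts, and elements of different
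summands are $\perp$. Their images are $\perp$ too, so both
divergences split into two terms. We may therefore assume that
$W\cap C$ is indecomposable.

A \emph{component} is the inclusion $W\to V$ or the map $\Phi$,
followed by the projection on a summand of $V$. Each component $T$
commutes with positive parts. We claim that it is zero or injective.
Suppose its kernel $N$ is non-zero, and take $n$ in the relative
interior of $N\cap C$. For $x\in W\cap C$ the elements $(x-mn)_+$ lie
in $x+N$ and stay bounded as $m\to\infty$, while $(x-mn)_-/m\to n$. A
limit point $x'$ thus has $x'\perp n$ and $z=x-x'\in N$. As $z_\pm$
lie in the face of $n$, we get $x'+z_+\perp z_-$, so $z_-=x_-=0$.
Hence $W\cap C$ is the direct sum of $W\cap n^\perp$ and $N\cap C$,
and $N=W$.

The range of a component in a balanced summand either has dimension
at most one or is spanned by a central section of the balanced set.
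If all such sections are ellipsoids, then \eqref{eq:frenkel} holds
for every component. Summing, we see that $D(a,b)$ and
$D(\Phi a,\Phi b)$ are given by the same integral.

Otherwise let $T$ be a component whose section is not an ellipsoid.
Let $u$ be the preimage of the unit and $W_0$ the preimage of the
traceless elements. Then $\dim W\ge3$, and $|v|=\|v\|u$ on $W_0$ for
a norm that is not Euclidean. Every non-zero component $T'$ satisfies
$|T'v|=\|v\|T'u$. Its target is not a Jordan algebra, since
$\tr[(T'v)^2]=\|v\|^2\tr[(T'u)^2]$ would make the norm Euclidean. So
the target is balanced. Moreover $T'u$ is a multiple $p$ of the unit,
because otherwise these two elements would span a space containing
$T'W$. The eigenvalues of $T'x$ are then $p$ times those of $Tx$, so
$D(T'a,T'b)=pD(Ta,Tb)$. The numbers $p$ add up to $\tr u/2$, both for
the inclusion and for $\Phi$.
\end{IEEEproof}

\begin{prop}\label{prop:unique}
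If $S$ has a unit of trace $k\ge3$ and $D_F$ is local, then $F+cH$ is
affine for some $c\ge0$.
\end{prop}
\begin{IEEEproof}
Any two pure states are $\perp$ a common third one. So by
Lemma~\ref{lem:mix}.2 we have $h_\sigma=c\eta$ with the same $c$ for
all pure $\sigma$. Then $F+cH$ is affine on the convex hull of each
basis, and hence on every chord through $e/k$. Its directional
derivative at $e/k$ equals that of $F$. This derivative is odd and
sublinear, and therefore linear.
\end{IEEEproof}

\subsection{Locality}\label{sec:local}

\begin{prop}\label{prop:weak}
If $D_F$ is local and infinite off the support, then $S$ is weakly
spectral.
\end{prop}
\begin{IEEEproof}
Let $a$ be a boundary state. We first show that the states $\perp a$
form a face $a^\perp$. The function $h=h_a$ has infinite slope at
$0$. Work in the space of traceless vectors. Let $K=S-a$, let $T$ be
the cone generated by $K$, and let $E$ be the convex set of all
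$w\in T$ with
\[
F(a+tw)\le F(a)-h(t)+O(t)\qquad(t\downarrow0).
\]
Mixing $a+tw$ with a state of weight $O(t)$ shows that
$E+T\subseteq E$. If $q\perp a$, then $q-a\in E$. On the other hand
$s(q-a)\notin E$ for $0<s<1$, because
$h(t)-h(st)\ge(1-s)th'_-(t)$.

Suppose $w\in E\cap\inte K$, and choose $s<1$ with $w/s\in\inte K$.
Let $w'$ maximize the distance to $\partial T$ on
$K\cap(w/s+\overline T)$. Then $w'\in\inte T$, and $w'+\inte T$
misses $K$. Separating these two sets shows that $a+w'\perp a$. But
$s'w'\in w+\inte T\subseteq E$ for $s<s'<1$, a contradiction.

We can therefore separate $E$ from $K$ by a linear functional that is
at most $1$ on $K$ and at least $1$ on $E$. It is non-negative on
$T$. So it defines a test that vanishes at $a$ and equals $1$ on all
states $\perp a$. Hence $a^\perp$ is a face.

Suppose the states $a\perp b$ have an interior sum, and let
$a'\in b^\perp$. By Lemma~\ref{lem:mix}.2, $F(x)-2F((x+b)/2)$ is
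constant for $x\in[a,a']$. So $D_F(a',a)$ is finite, and $a'$ lies in
the face generated by $a$. Thus $a$ generates $b^\perp$.

Now let $R$ be a proper face, let $r$ be a state in its relative
interior, and let $b$ be a state in the relative interior of
$r^\perp$. By Lemma~\ref{lem:basic}.3 the sum $r+b$ is interior. So
$b^\perp=R$, and $a+b\in\partial C$ for every $a$ on the relative
boundary of $R$. Let $Y$ be the cone of positive functionals that
vanish at $b$. Its non-zero elements are positive at $r$ and attain
their maximum over $S$ on $R$. Each relative boundary point of $R$ is
annihilated by one of them. Their restrictions therefore form a
closed cone whose dual is the cone over $R$. Hence every positive
functional on $R$ extends to an element of $Y$ with the same maximum.

In particular orthogonal states are $\perp$. Given a family
$\sigma_1,\dots,\sigma_n$, let $R$ be generated by the first $n-1$
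members, which form a frame by induction. Extend the restrictions of
their tests from $R$ to elements $y_i\in Y$. These vanish at
$\sigma_n\in r^\perp$, and their sum has maximum $1$. Together with
$\tr-\sum y_i$ they show that the family is a frame.
\end{IEEEproof}

\begin{prop}\label{prop:normal}
Let $S$ be weakly spectral. If $F$ vanishes on the pure states and
satisfies \eqref{eq:mix} for all states $a\perp b$, then $S$ has a
unit.
\end{prop}
\begin{IEEEproof}
On the convex hull of a frame, $-F$ is the Shannon entropy of the
coefficients. Let $k$ be the largest size of a frame. Then
$-F\le\ln k$, and the set $M_0$ of sums of $k$-frames is compact,
because it is $k$ times the set where $F$ is minimal.

Let $e\in M_0$. It is interior, since a pure $\rho\perp e$ would give
$-F((e+\rho)/(k+1))=\ln(k+1)$. Write $e=\ell(e)\rho+q$ with $\rho$
pure and $\rho\perp q$. On the segment from $\rho$ to $q/\tr q$ the
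function $-F$ has the form $\eta(t)+(1-t)\gamma$, where $t$ is the
weight of $\rho$. At its maximum this expression equals $-\ln t$. The
maximum is attained at $e/k$, so $\ell(e)=1$.

The tests of a $k$-frame are at least $1$ on $U$ and have sum $\tr$.
So $M_0\subseteq M$, and these tests equal $1$ on the affine hull of
$M$. Since $F$ is continuous at $e/k$, every $x$ near $e$ has the
form $\sum\phi_i(x)\sigma_i$ for some $k$-frame. If $x$ lies in the
affine hull of $M$, this gives $x\in M_0$. So $M_0$ is both compact
and open in this affine space, which must be a point. Applying the
representation to $x=e+\epsilon v$ shows that $e$ is a unit.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:class}]
Let $S$ be spectral. By Proposition~\ref{prop:concave} the function
$F=-H$ is convex and continuous, and $D_F$ is local by
\eqref{eq:mix}. Suppose $\rho$ is outside the face of $\sigma$. The
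face generated by both then contains a state $q$ orthogonal to
$\sigma$, and $F'(\sigma;q-\sigma)=-\infty$. Since $(\rho+\sigma)/2$
is a mixture in which $q$ has positive weight, convexity gives
$D_F(\rho,\sigma)=\infty$. By Propositions \ref{prop:weak} and
\ref{prop:normal} there is a unit. Proposition~\ref{prop:unit} now
gives both directions.
\end{IEEEproof}

The next example belongs to the ``triangular pillows'' of \cite{AS}.
It shows that the locality theorem of \cite{H17} does not hold as
stated.

\begin{example}\label{ex:pillow}
Let $\Delta$ be the triangle of probability vectors $(p_1,p_2,p_3)$.
Put $g(p)=(\sum1/p_i)^{-1/2}$, with $g=0$ on $\partial\Delta$, and
\[
S=\{(p,z):|z|\le g(p)\},\qquad F=\sum p_i\ln p_i+z^2.
\]
The function $g$ is smooth and strictly concave inside $\Delta$ and
has infinite slope at the boundary. So a pair of states $a\perp b$
either lies in $\partial\Delta\times\{0\}$ or consists of two pure
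states off the plane $z=0$, each of which determines the other. Hence
$D_F$ is local, and $S$ is weakly spectral by
Lemma~\ref{lem:basic}.2. But the center has the two spectra
$(\frac12,\frac12)$ and $(\frac13,\frac13,\frac13)$.

Some states need three terms, so the rank in the sense of \cite{H17}
is three. Indeed, if $(p,g(p))\perp(p',-g(p'))$, then the difference
$\delta$ between the largest and smallest partial derivative of $g$
is the same at $p$ and $p'$. From $\partial_ig=g^3/(2p_i^2)$ and
$\frac13\min p_i\le g^2\le\min p_i$ we get
$\frac1{18}-\frac92g^4\le\delta g\le\frac12$. So $g(p')/g(p)$ is
bounded, and such segments cross $z=0$ with both weights bounded away
from zero. If the crossing points approached a vertex, both end
points would too. This is impossible because $\perp$ is closed.

This set is semialgebraic. We may also replace $F$ by the largest
non-positive convex function that equals $\sum p_i\ln p_i$ on the
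triangle, and this function vanishes on the pure states. So locality
is insufficient in both cases (a) and (b) of Theorem~\ref{thm:main}.
\end{example}

\subsection{Semialgebraic state spaces}

In this subsection $S$ is semialgebraic and $F$ satisfies
\eqref{eq:mix} for all states $a\perp b$. Nothing is assumed about
the values of $F$ on pure states. We use these standard facts
\cite{BCR,vdD}. Sets defined from semialgebraic sets by first order
formulas are semialgebraic, and choices from them can be made
semialgebraically. A semialgebraic map on an open set is analytic on
a dense open semialgebraic subset. A semialgebraic set without
interior is nowhere dense and has measure zero.

Extend $F$ to a convex function on $C$ by
$f(t\rho)=tF(\rho)+t\ln t$. The mixing identity becomes
\begin{equation}\label{eq:add}
f(\lambda a+b)=\lambda\ln\lambda\cdot\tr a+\lambda f(a)+f(b)
\quad(a\perp b).
\end{equation}
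Where $\ell$ is differentiable, its gradient is the unique test that
attains the minimum in \eqref{eq:ell}.

\begin{lem}\label{lem:key}
There is a dense open semialgebraic set $G\subseteq\inte C$, on which
$\ell$ is analytic, with the following property. Let $x\in G$, let
$\phi=\nabla\ell(x)$, and let $\rho$ be a state with $\phi(\rho)=1$.
Let $x=a+b$ with $a,b\in C$, and let $\psi$ be a test with
$\psi(a)=\tr a$ and $\psi(b)=0$. Then either $\phi(a)=0$ and
$\psi(\rho)=0$, or $\phi(b)=0$ and $\psi(\rho)=1$.
\end{lem}
\begin{IEEEproof}
\emph{An expansion.} Consider an analytic splitting $x=a(x)+b(x)$
with $a(x)\perp b(x)$ on an open subset of $\inte C$, and put
$\alpha=\tr a$. Let $\psi$ be a test for the splitting at $x_0$. The
functions $\psi\circ b$ and $(\tr-\psi)\circ a$ are minimal at $x_0$.
So at this point
\begin{equation}\label{eq:dalpha}
\psi\circ db=0,\qquad d\alpha=\psi\circ da=\psi.
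\end{equation}
The maps $T_\lambda=\lambda a+b$ are local diffeomorphisms for
$\lambda$ near $1$, and by \eqref{eq:add}
\[
f\circ T_\lambda=\lambda\ln\lambda\cdot\alpha
+\lambda f\circ a+f\circ b.
\]
By Alexandrov's theorem a convex function has a second order Taylor
expansion almost everywhere. Using two values of $\lambda$, we find a
point $x_0$ where both $f\circ a$ and $f\circ b$ have such
expansions. The Taylor coefficients of $T_\lambda^{-1}$ at
$x_\lambda=T_\lambda x_0$ are rational in $\lambda$. So for every
$\lambda$ near $1$ the function $f$ has a second order expansion at
$x_\lambda$, and for $j=1,2$
\begin{equation}\label{eq:jet}
d^jf(x_\lambda)=R_j(\lambda)
+\ln\lambda\cdot d^j\alpha_\lambda(x_\lambda).
\end{equation}
Here $R_j$ is rational and
$\alpha_\lambda=\lambda\,\alpha\circ T_\lambda^{-1}$. By
\eqref{eq:dalpha} we have $d\alpha_\lambda(x_\lambda)=\psi$.

\emph{Second order.} We claim that on a dense open semialgebraic set
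$G_1$, every splitting $x=a+b$ with $a\perp b$ has
$d^2\ell(x)(a,a)=0$. Otherwise there is an open set on which $\ell$,
a violating vector $\tilde a(x)$, and a state $\rho(x)$ with
$\nabla\ell(x)(\rho(x))=1$ are all analytic and semialgebraic.

Apply \eqref{eq:jet} to the splitting with $a=\ell\rho$ from
Lemma~\ref{lem:basic}.2. For $0<\lambda\le1$ we have
$\ell(T_\lambda x)=\lambda\ell(x)$, so $\alpha_\lambda=\ell$. By
\eqref{eq:add} the second derivative of $f$ in the direction
$\tilde a=\tilde a(x_\lambda)$ is $\tr\tilde a$. Hence
\[
\tr\tilde a=R_2(\lambda)(\tilde a,\tilde a)
+\ln\lambda\cdot d^2\ell(x_\lambda)(\tilde a,\tilde a).
\]
This makes $\ln\lambda$ semialgebraic on an interval, which is false.
The claim follows. Since $d^2\ell$ is semidefinite, we even have
$d^2\ell(x)(a,\cdot)=0$ on $G_1$.

\emph{First order.} The points of $G_1$ where the assertion of the
lemma fails form a semialgebraic set. If it has interior, we choose
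violating data analytically on an open subset and apply
\eqref{eq:jet} to that splitting. Let $a,b,\phi,\psi,\rho$ be the
data at $x_0$. By the previous step $\nabla\ell=\phi$ along
$x_\lambda=\lambda a+b$ for $\lambda$ near $1$. So
$\rho\perp x_\lambda-\phi(x_\lambda)\rho$. Computing
$df(x_\lambda)(\rho)$ from \eqref{eq:add} and from \eqref{eq:jet}
gives
\[
\ln\big(\lambda\phi(a)+\phi(b)\big)+1+F(\rho)
=R_1(\lambda)(\rho)+\psi(\rho)\ln\lambda.
\]
Thus $\phi(a)/(\lambda\phi(a)+\phi(b))-\psi(\rho)/\lambda$ is the
derivative of a rational function, so all its residues vanish. This
leaves only the two stated alternatives, a contradiction.
\end{IEEEproof}

\begin{prop}\label{prop:semi}
If $S$ is semialgebraic and $F$ satisfies \eqref{eq:mix} for all
states $a\perp b$, then $S$ has a unit.
\end{prop}
\begin{IEEEproof}
A \emph{system} at $x\in\inte C$ consists of states
$\rho_1,\dots,\rho_m$ and tests $\phi_1,\dots,\phi_m$ such that
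\begin{itemize}
\item $\phi_i(\rho_j)=\delta_{ij}$ and $b_i=x-\phi_i(x)\rho_i\in C$;
\item every positive functional that vanishes at $b_i$ is constant on
the face $\{\phi_i=1\}$ of $S$.
\end{itemize}
A system at $x$ is also one at $x+\sum t_i\rho_i$ for all $t_i\ge0$.

For $x\in G$ let $\phi=\nabla\ell(x)$, and choose $\rho$
semialgebraically in the relative interior of the face $\{\phi=1\}$.
By Lemma~\ref{lem:basic}.2 the pair $(\rho,\phi)$ is a system at $x$.
It can be adjoined to any system at $x$ for which
$\ell(x)<\min_i\phi_i(x)$. To see this, apply Lemma~\ref{lem:key} to
$x=\phi_i(x)\rho_i+b_i$. The alternative $\phi(b_i)=0$,
$\phi_i(\rho)=1$ would give $\phi(\rho_i)=\phi(\rho)=1$, and hence
$\ell(x)=\phi_i(x)$. So $\phi(\rho_i)=\phi_i(\rho)=0$.

\emph{Enlarging a system.} Start with any open ball $O\subseteq G$,
the map $X(x)=x$, and the system with $\phi_1=\nabla\ell(x)$. At each
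stage, after shrinking $O$, the map $X$ is a local diffeomorphism and
we have a system at $X(x)$ with $X(x)-x\in\spn\{\rho_i\}$. All these
data are analytic and semialgebraic in $x$.

Put $X_t=X+\sum t_i\rho_i$. Suppose that
$\ell(X_t)<\min_i\phi_i(X_t)$ at some $x\in O$ for some $t\ge0$. The
Jacobian determinant of $X_t$ at $x$ is a non-zero polynomial in $t$.
After perturbing $t$ and shrinking $O$, the map $X_t$ is therefore a
local diffeomorphism into $G$ and the strict inequality holds on all
of $O$. We replace $X$ by $X_t$ and adjoin a new pair. Since
$m\le\dim V$, the process stops, and then
\[
\ell(X_t)=\min_i\phi_i(X_t)\qquad(x\in O,\ t\ge0).
\]

\emph{The final system.} Put $e=\sum\rho_i$ and
$z=x-\sum\phi_i(x)\rho_i$. For large $s$ the element $z+se$ has the
form $X_t(x)$, so $\ell(z+se)=s$. Hence $\ell(e+\epsilon z)=1$ for
small $\epsilon\ge0$, and $e$ is interior. Applying \eqref{eq:add} to
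one $\rho_i$ at a time shows that $f(z+se)-ms\ln s$ is affine for
large $s$. After rescaling this says that
\[
f(e+\epsilon z)-\epsilon\ln\epsilon\cdot\tr z
\]
is affine for small $\epsilon>0$. As $f$ is Lipschitz near $e$, we
get $\tr z=0$. Thus $\tr X=\sum\phi_i(X)$ on $O$. Differentiating and
using \eqref{eq:dalpha} gives $\sum\phi_i=\tr$.

Each $\phi_i$ is at least $1$ on $U$. So $m$ is the minimal trace on
$U$, the elements $e+\epsilon z$ belong to $M$ for small
$\epsilon\ge0$, and $\phi_i=1$ on $M$. In particular $\nabla\ell(x)$
is constant on $M$. The initial ball was arbitrary, so this holds for
a dense set of $x$, and by continuity for all $x\in G$.

If $M$ contained a segment, $\ell$ would therefore be constant on all
chords of $\inte C$ in that direction. This is impossible, because
$C$ contains no line and $\ell$ vanishes on $\partial C$. Hence
$M=\{e\}$ and $z=0$. By compactness every $x\in C$, and so every
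$v\in V$, lies in the span of $m$ perfectly distinguishable states
with sum $e$.

\emph{Purity.} By \eqref{eq:add} it follows that $t\mapsto f(e+tv)$
is strictly convex near $0$ for every $v\ne0$. Let $\phi$ be one of
the distinguishing tests, so that $\phi(e)=1=\ell(e)$. For all states
$\tau$ in the face $\{\phi=1\}$ we have $f(\tau)+f(e-\tau)=f(e)$.
Both terms are convex in $\tau$, so both are affine. For $\tau,\tau'$
in this face,
\[
f(e+t(\tau'-\tau))=f(\tau+t(\tau'-\tau))+f(e-\tau)
\]
is then affine on $[0,1]$, and so $\tau=\tau'$. Thus the
distinguishable states are pure, and $e$ is a unit.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:suff} gives $3\Rightarrow1$, and
Lemma~\ref{lem:mix}.1 gives $1\Rightarrow2$. Assume condition 2. By
Lemma~\ref{lem:mix}, a positive multiple of $F$ satisfies
\eqref{eq:mix} for all states $a\perp b$. In case (a) there is a unit
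by Proposition~\ref{prop:semi}. In case (b) we subtract a constant
and use Proposition~\ref{prop:normal}. Case (c) reduces to (b) by
Proposition~\ref{prop:weak}. The unit dominates every state, so its
trace is at least three. Propositions \ref{prop:unit} and
\ref{prop:unique} give condition 3, with $c>0$ because $F$ is not
affine.
\end{IEEEproof}

\section{Conclusion}

The spectral sets are the direct sums of Jordan state spaces and
balanced sets, and information divergence satisfies sufficiency on
all of them. Among semialgebraic state spaces with three perfectly
distinguishable states, no other set carries a non-zero regret
function satisfying sufficiency. If such a state space is not a
direct sum, sufficiency alone therefore forces it to be the state
space of a simple Jordan algebra. For state spaces that are not
semialgebraic we have needed assumption (b) or (c). We do not know
whether Theorem~\ref{thm:main} holds with none of (a)--(c).

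\end{document}
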